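# Bernoulli Random Forests on Dependent Binary Attributes: High-Dimensional Consistency Where Greedy or Random Splits Alone Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli random forests (BRF) toss a coin at each node to choose between a greedy split and a random one. Their consistency proof needs a depth far larger than the number $D$ of attributes, so it does not say whether the coin matters at feasible sample sizes. We show that it can be decisive. We study two equally likely classes and binary attributes that are dependent through a hidden variable, itself independent of the class. Many attributes carry weak evidence, whose size and sign vary with the hidden variable. For a BRF that averages leaf frequencies and counts node sizes on structure points, we prove Bayes consistency in an explicit regime with polynomially many instances. The result covers finitely many hidden states with half of the data used for structure. With a smaller structure sample, it covers every compact hidden space, for almost all signs of the effects. On a two-state example, every fixed coin probability in $(0,1)$ attains a Bayes risk close to zero, while purely greedy and purely random splitting both stay close to chance.

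## 1 Introduction

Random forests [Breiman, 2001] choose their splits greedily, which makes them accurate and hard to analyze. Variants with random splits are easier to prove consistent [Biau *et al.*, 2008; Biau, 2012; Denil *et al.*, 2014]. The Bernoulli random forests of Wang *et al.* [2016] combine the two. A node draws one candidate attribute with probability $p_1$ and $\sqrt D$ candidates otherwise, and it randomizes the splitting point with probability $p_2$.

Their proof bounds the expected side length of a cell at depth $K$ by $(1-p_1p_2/4D)^K$. For $D=5000$ and $p_1=p_2=0.05$, as in their experiments, this bound becomes useful at a depth of several million. Their theory and experiments thus concern different regimes. Does the coin do anything when the sample size is polynomial in $D$?

Existing high-dimensional consistency theorems work under conditions that make the approximation error of the individual trees vanish [Syrgkanis and Zampetakis, 2020; Chi *et al.*, 2022; Klusowski and Tian, 2024]. We consider problems in which it need not vanish. The evidence is spread over $s\to\infty$ attributes, each of strength $s^{-1/2}$. The attributes also share a hidden variable $Z$, such as a subpopulation or a position on a manifold, which changes what each of them means. A relevant attribute may have no marginal association with the class.

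In this setting the two kinds of split do different jobs. Random splits locate $Z$, after a number of steps that does not depend on $D$. Greedy splits then recognize a relevant attribute when it is offered. The forest adds up the resulting pieces of evidence with the right weights.

Our contribution has three parts.

1. In the model and regime of Section 3.1, the forest score is asymptotically a multiple of the log-likelihood ratio given $Z$, plus an offset.
2. Under either of two further conditions the offset is negligible and BRF attains the Bayes risk (Theorem 1). The second condition asks for a small structure sample and random signs. With $\sqrt D$ candidates, it permits $n=D^{1+\delta}$ and $s=D^{1/2-\delta}$ for any $\delta\in(0,1/2)$.
3. Both kinds of split are needed (Theorem 2). In our example, with a small structure sample, the critical order of $p_1$ is $1/\log D$.

## 2 Bernoulli Random Forests

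The data are $n$ independent instances $(X_t,Y_t)\in\{-1,1\}^D\times\{-1,1\}$. A binary attribute has only one split, so $p_2$ plays no role. We write $p=p_1$.

### 2.1 Data point partitioning

Each tree draws a uniformly random set $J$ of $n_S$ **structure points**, which determine its splits. The other $n_E=n-n_S$ instances are its **estimation points**.

### 2.2 Tree construction

A *cell* is a set obtained by fixing some attributes. The others are *free*. A tree grows in rounds. A node with $N\le k$ structure points is a leaf, and a node with $N>k$ is *active*.

An active node draws a list of candidates uniformly without replacement. The list has one attribute with probability $p$ (a *single round*) and $m$ attributes otherwise (a *greedy round*). The usual choice is $m=\lfloor\sqrt D\rfloor$. The node splits on the free candidate with the largest Gini decrease, with ties resolved by the order of the list. If no candidate is free, the round is *idle* and the node passes unchanged to the next round.

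Let bars denote means over the structure points of a node $A$. The Gini decrease of attribute $i$ is proportional to

$$\frac{W_i^2}{1-\bar X_i^2},\qquad W_i=\sum_{t\in J:\,X_t\in A}(Y_t-\bar Y)X_{ti},\tag{1}$$

with $0/0=0$.

### 2.3 Prediction

At $x$, a tree outputs the mean label of the estimation points in the leaf of $x$, or $0$ if there are none. The forest averages $M$ trees to get $V_M(x)$ and predicts its sign. Its error probability, over the data, the trees and a test instance, is $L$.

Two conventions differ from Wang *et al.* [2016]. We average leaf frequencies rather than leaf majorities, and we count structure points rather than estimation points when stopping.

## 3 Consistency

We first describe the model and prove the supporting lemmas. The consistency theorem follows.

### 3.1 Preliminaries

**Definition 1 (latent model).** Fix a compact metric space $(\mathcal Z,d)$, a probability measure $\lambda$ on it with full support, and constants $\tau\in(0,1]$ and $B$. Let $Z\sim\lambda$, and let $Y$ be an independent uniform sign. For each $D$, the attributes are independent given $(Z,Y)$, with

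$$\mathbb E[X_j\mid Z,Y]=a_j(Z)+\frac{Y\,b_j(Z)}{\sqrt s}.\tag{2}$$

Here $b_j=0$ outside a set $R$ of $s$ *relevant* attributes. The functions $a_j,b_j$ are 1-Lipschitz, with $|a_j|\le1-\tau$ and $|b_j|\le B$. For all $z\ne z'$,

$$\liminf_{D\to\infty}\frac1D\sum_{j=1}^D\big(a_j(z)-a_j(z')\big)^2>0.\tag{3}$$

The forest never observes $Z$. Condition (3) says that a positive fraction of the attributes distinguishes any two hidden states. Attributes outside $R$ are *null*, and a *null cell* fixes only null attributes.

**Definition 2 (polynomial regime).** Let $D\to\infty$ and $s\to\infty$. For some fixed $\varepsilon>0$, assume

$$n\le D^{1/\varepsilon},\qquad m\ge D^\varepsilon,\qquad sD^{\varepsilon}\le \frac Dm\le\sqrt n\,D^{-\varepsilon},$$

$$k\ge\log^3D,\qquad (k+s)D^\varepsilon\le n_S\le \frac n2,\qquad M\ge (D/m)^2.$$

Both definitions are in force throughout, and $D$ is large. Constants $c,C>0$ depend only on the model and $\varepsilon$. All bounds are uniform in $j$ and in the signs of the $b_j$. A probability is *negligible* if it is smaller than every power of $1/D$. Put

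$$q=\frac\tau4,\quad K=\Big\lceil\frac{4\log D}{q\varepsilon}\Big\rceil,\quad K_0=\Big\lfloor\frac{\log(n_S/2k)}{\log(1/q)}\Big\rfloor,\quad \pi=\frac{Km}{D}.$$

Then $K_0\asymp K\asymp\log D$ and $\pi s\le KD^{-\varepsilon}$. The forest score will have order $\pi$.

Let $P$ be the law of $(Z,X)$. Let $Q$ be its law when all $b_j$ are replaced by zero, and let $Q_z$ be $Q$ conditioned on $Z=z$. Define

$$u_j(v,z)=\frac{v\,b_j(z)}{\sqrt s\,(1+v\,a_j(z))},\qquad u_j=u_j(X_j,Z),\qquad U=\sum_{j\in R}u_j.$$

Under $Q_z$ the $u_j$ are independent, centred and bounded by $C/\sqrt s$. The variance of $U$ is

$$\theta(z)^2=\frac1s\sum_{j\in R}\frac{b_j(z)^2}{1-a_j(z)^2}.$$

For a cell $A$, write $\eta(A)=\mathbb E[Y\mid X\in A]$ and $\eta_z(A)=\mathbb E[Y\mid X\in A,Z=z]$.

**Lemma 1.**

1. *We have $dP/dQ\ge c$ and $\mathbb E_Q(dP/dQ)^2\le C$.*
2. *Fixing a free attribute multiplies $P(A)$ by a factor in $[q,1-q]$.*
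3. *If $A$ fixes $r$ relevant attributes at values $x_j$, then $\eta_z(A)=\tanh\sum_j\operatorname{artanh}u_j(x_j,z)$, summed over those attributes. Hence $|\eta_z(A)|,|\eta(A)|\le Cr/\sqrt s$. If $j$ is the only such attribute, then $\eta(A)=\mathbb E_Q[u_j\mid A]$.*
4. *Uniformly over cells fixing at most $K$ attributes, $\sup_zQ_z(A)\le D^{o(1)}P(A)$.*

*Proof.* Given $Z=z$ and $Y=y$, attribute $j$ has density $1+yu_j$ with respect to $Q_z$. This gives item 3, and also

$$\frac{dP}{dQ}=\frac12\prod_j(1+u_j)+\frac12\prod_j(1-u_j)\ge\prod_j(1-u_j^2)^{1/2}\ge c.$$

Each of the first two products has second moment at most $(1+C/s)^s$, which proves item 1. Given $(Z,Y)$, each value of each attribute has probability at least $q$, which proves item 2.

If $d(z,z')\le\delta<\tau$, then $Q_{z'}(A)\ge(1-\delta/\tau)^KQ_z(A)$. By compactness and full support, all balls of radius $\delta$ have measure at least some $c_\delta>0$. Thus $P(A)\ge cQ(A)\ge cc_\delta(1-\delta/\tau)^KQ_z(A)$. Since $\delta$ is arbitrary, item 4 follows. □

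Unless stated otherwise, we now draw the training data from the model and **the test point $(Z,X)$ from $Q$**. By item 1 and Cauchy–Schwarz, convergence in probability transfers to the true test law.

We also let all nodes of a tree use the same list $\Gamma_\ell$ in round $\ell$. This leaves the law of the path of any given point unchanged, and hence leaves $L$ unchanged. The randomness of a tree is $\Theta=(J,\Gamma_1,\Gamma_2,\dots)$.

**Lemma 2.** *There is an event $\mathcal E$ concerning the structure points, with negligible complement, on which the following holds uniformly over cells $A$ fixing at most $K$ attributes. If $n_SP(A)\ge2k$, then $N>k$. If $N>k$, then:*

1. *$N=(1+o(1))n_SP(A)$.*
2. *Each $\bar X_i$, and the sample variance of each $a_j(Z_t)$, is within $o(1)$ of its population value in $A$. In particular, $1-\bar X_i^2\ge q$ for free $i$.*
3. *If $A$ is null, then $\bar Y=o(1)$ and, for free $i$,*

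$$W_i=\frac{n_SP(A)}{\sqrt s}\,\mathbb E[b_i(Z)\mid A]+O(\sqrt N\log D).\tag{4}$$

*Proof.* There are $\exp(O(\log^2D))$ cells fixing at most $K+1$ attributes. For each, apply Bernstein's inequality to the sum of $1_Af$ over $J$, for $f=1,Y,a_j(Z),a_j(Z)^2$. Outside an event of probability $e^{-\log^2D}$, every such sum is within $C(\sqrt{n_SP(A)}\log D+\log^2D)$ of its mean.

The claims follow by applying this to $A$ and its children and using $k\ge\log^3D$. For item 3, note that a null cell has $\mathbb E[Y\mid A]=0$ and $\mathbb E[YX_i\mid A]=\mathbb E[b_i(Z)\mid A]/\sqrt s$. □

Lemma 2 controls the size of the trees. On $\mathcal E$, all nodes are active during the first $K_0$ rounds, every leaf has $n_EP(A)\ge qk/2$, and no node is active after $K/2$ splits. So the test point's leaf lacks estimation points with negligible probability.

Given the past, each of the first $K$ rounds of its path is idle with probability at most $K/D$. The chance of at least $K/2$ idle rounds is at most $2^K(K/D)^{K/2}$, which is negligible. We therefore stop all trees after $K$ rounds. Write $A^*$ for the leaf of $X$, and set

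$$G=\mathbb E_\Theta\,\eta(A^*).$$

**Lemma 3.** *$V_M(X)=G+o_P(\pi)$.*

*Proof.* Replacing the average of $M$ trees by $\mathbb E_\Theta$ costs at most $1/M\le(\pi/K)^2$ in mean square.

For a leaf $A$, let $e_A$ be its mean estimation label minus $\eta(A)$, with $e_A=0$ if it has no estimation points. Put $\nu_\Theta=\sum_Ae_A1_A$ and $\nu=\mathbb E_\Theta\nu_\Theta$. It remains to bound $\nu(X)$.

Condition on $\Theta$ and the structure points. Given also the leaf containing each estimation point, the labels are independent with means $\eta(A)$. Hence the $e_A$ are centred and uncorrelated. Averaging the reciprocal of the binomial leaf count gives $\mathbb Ee_A^2\le2/(n_EP(A))$.

Fix $z$ and expand in the product orthonormal basis of $L^2(Q_z)$, indexed by sets $T$ of attributes. The coefficient $\hat\nu_\Theta(T)$ vanishes unless $T\subseteq\Gamma_1\cup\dots\cup\Gamma_K$. Summing over the assignments of the elements of $T$ to rounds, this event has probability at most $\pi^{|T|}$. By Cauchy–Schwarz,

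$$\hat\nu(T)^2\le\pi^{|T|}\,\mathbb E_\Theta\hat\nu_\Theta(T)^2.$$

If the values fixed by $A$ have probabilities $q_i\ge q$ under $Q_z$, then

$$\sum_T\pi^{|T|}\widehat{1_A}(T)^2=\prod_i\big(q_i^2+\pi q_i(1-q_i)\big)\le(1+\pi/q)^KQ_z(A)^2\le2Q_z(A)^2.$$

Parseval's identity and Lemma 1 now give

$$\mathbb E\|\nu\|_{L^2(Q_z)}^2\le\frac4{n_E}\,\mathbb E\sum_A\frac{Q_z(A)^2}{P(A)}\le\frac{D^{o(1)}}n=o(\pi^2).\qquad\square$$

Lemma 3 removes the label noise, although the trees share all their data. We next separate the contributions of the relevant attributes.

For $j\in R$, let $F_{j,\ell}$ be the event that round $\ell$ is greedy, $j\in\Gamma_\ell$, and this is the only occurrence of a relevant attribute in the $K$ lists. These events are disjoint and have a common probability

$$\kappa=(1-p)\frac mD\,(1-O(\pi s)).$$

Define

$$G_j=\sum_{\ell=1}^K\mathbb E_\Theta\big[\eta(A^*)1_{F_{j,\ell}}\big],\qquad G'=G-\sum_{j\in R}G_j.$$

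Let $\mathcal N$ be generated by the training labels, all hidden variables and all null attributes, including those of the test point. *Block $j$* consists of training column $j$ and the test value $X_j$. When the sign of $b_j$ is random, the block includes that sign. The $s$ blocks are independent given $\mathcal N$.

**Lemma 4.** *The $G_j$ are independent given $\mathcal N$, and $\operatorname{Var}(G'\mid\mathcal N)=o(\pi^2)$.*

*Proof.* Each $G_j$ depends only on $\mathcal N$ and block $j$.

Changing block $j$ affects a tree counted in $G'$ only if $j$ occurs in a single round, or occurs together with another occurrence of a relevant attribute. This has probability at most $K/D+\pi^2s$. Since $|\eta(A^*)|\le CK/\sqrt s$, the Efron–Stein inequality gives

$$\operatorname{Var}(G'\mid\mathcal N)\le CK^2(\pi/m+\pi^2s)^2=o(\pi^2).\qquad\square$$

The next lemma takes the place of the shrinking-diameter argument.

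**Lemma 5.** *Fix $\delta>0$. Consider the first $\ell\le K$ rounds, disregarding at most one. There is an estimate $\hat Z$, using only the null attributes drawn in the single rounds among them and their test values, such that*

$$\mathbb P\big(d(\hat Z,Z)\ge\delta\big)\le C_\delta e^{-c_\delta p\ell}.$$

*This also holds when the lists are conditioned to avoid $R$.*

*Proof.* Let $\Delta(z,z')$ be the average of $(a_i(z)-a_i(z'))^2$ over null $i$. By (3), compactness, the Lipschitz bound and $s/D\to0$, there is $\gamma>0$ such that $\Delta(z,z')\ge\gamma$ whenever $d(z,z')\ge\delta$. Choose a finite $\sqrt\gamma/2$-net of $\mathcal Z$.

Suppose that the single rounds draw $r$ null attributes. These draws are independent and uniform. Let $\hat Z$ minimize their average of $(X_i-a_i(z'))^2$ over net points $z'$, choosing arbitrarily if $r=0$. Given $Z$, this average has mean $\Delta(Z,z')$ plus a term free of $z'$.

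Apply Hoeffding's inequality twice: to the draws given $X$, and to the average over all null attributes given $Z$. Except with probability $C_\delta(e^{-c_\delta r}+e^{-c_\delta D})$, every average is within $\gamma/4$ of its mean. A net point with $\Delta\le\gamma/4$ then beats all those with $\Delta\ge\gamma$.

Under either law of the lists, $r$ stochastically dominates $\mathrm{Binomial}(\ell-1,p/2)$. Averaging over $r$ completes the proof. □

The estimate $\hat Z$ is constant on every node whose path has stayed active through these rounds, whatever the greedy rounds have done.

### 3.2 Consistency theorem

Let $L^*$ be the Bayes risk and $\Phi$ the standard normal distribution function.

**Theorem 1.** *In the latent model and the polynomial regime, suppose that $p\le1-\varepsilon$ and $p\log D\to\infty$.*

**(a)** *If $\mathcal Z$ is finite and $p\log(n_S/k)\ge C_0\log s$, for a constant $C_0$ depending only on the model, then $L-L^*\to0$.*

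**(b)** *For any compact $\mathcal Z$, suppose that $n_S=o(n/s)$. Replace each $b_j$ by $\sigma_jb_j$, with independent uniform signs $\sigma_j$. Then $\mathbb E_\sigma[L-L^*]\to0$. If $a_j=0$ for all $j\in R$, then $L-L^*\to0$ for every choice of signs.*

*In both cases $L=\mathbb E\,\Phi(-\theta(Z))+o(1)$, on average over the signs in case (b).*

For fixed $p$, the condition in (a) asks for a polynomial sample size and allows $n_S=n/2$. In (b), one may take $n_S=\lfloor\sqrt n\rfloor$ and $k=\lceil\log^3D\rceil$.

*Proof.* In case (b), all expectations include the signs.

**Step 1: the form of the score.** Lemma 7 below provides an $\mathcal N$-measurable weight $w$, common to all $j\in R$, such that

$$\mathbb P(w\ge c\pi)\to1,\qquad \mathbb E(G_j-wu_j)^2=o(\pi^2/s).\tag{5}$$

The variables $G_j-wu_j$ are independent given $\mathcal N$. Their sum therefore has expected conditional variance $o(\pi^2)$. Since $\mathbb E[U\mid\mathcal N]=0$, Lemmas 3 and 4 give

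$$V_M(X)=wU+I+o_P(\pi),\qquad I=\mathbb E[G\mid\mathcal N].\tag{6}$$

The next two steps show that $I=o_P(\pi)$.

**Step 2: the offset in case (a).** Let $U_{A^*}$ be the sum of $u_j$ over the relevant attributes fixed by $A^*$, and write

$$\eta(A^*)=U_{A^*}+\big(\eta_Z(A^*)-U_{A^*}\big)+\big(\eta(A^*)-\eta_Z(A^*)\big).$$

Whether the path splits on $j$ does not depend on $X_j$. Hence $\mathbb E[U_{A^*}\mid\mathcal N]=0$.

By Lemma 1, the second term is at most $CK^3s^{-3/2}$ in absolute value. It vanishes unless two lists meet $R$, which has probability at most $(\pi s)^2$. Its mean absolute value is thus at most $CK^3\pi^2\sqrt s=o(\pi)$.

Write $P(z\mid A)=P(Z=z\mid X\in A)$. The third term is at most

$$\frac C{\sqrt s}\,\big(1-P(Z\mid A^*)\big)\sum_{\ell=1}^K1\{\Gamma_\ell\cap R\ne\emptyset\}$$

in absolute value. For the $\ell$-th summand, take $\hat Z$ from the first $K_0$ rounds, disregarding round $\ell$, with $\delta$ below the smallest distance in $\mathcal Z$. On $\mathcal E$ it is constant on each leaf. Given such a tree,

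$$\mathbb E_Q[1-P(Z\mid A^*)]\le C\,\mathbb E_P\Big[1-\sum_zP(z\mid A^*)^2\Big]\le2C\,P(\hat Z\ne Z).$$

The right side does not depend on $\Gamma_\ell$, and it is the same under $P$ and $Q$. By Lemma 5, the third term has mean absolute value at most $C\pi\sqrt s\,e^{-cpK_0}+o(\pi)$. For large $C_0$ we have $e^{-cpK_0}\le1/s$, so $\mathbb E|I|=o(\pi)$.

**Step 3: the offset in case (b).** Fix $Z$ and the null attributes of the test point. Since $\eta(A^*)$ does not involve the estimation points, $I$ is a U-statistic of order $n_S$. Its arguments are the independent rows consisting of $Y_t$, $Z_t$ and the null attributes of $X_t$.

Its kernel $h$ averages $\eta(A^*)$ over the lists and the blocks. The expected number of lists meeting $R$ is at most $\pi s$, so $|h|\le C\pi\sqrt s$.

Now reverse all signs $\sigma_j$ and all training labels, keeping the attributes. This preserves the joint law and, by (1), every tree. It changes $\eta$ to $-\eta$. Thus $h$ has mean zero.

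A U-statistic of order $n_S$ has variance at most $n_S/n$ times that of its kernel [Hoeffding, 1948]. Therefore

$$\mathbb EI^2\le C\pi^2s\,n_S/n=o(\pi^2).$$

**Step 4: the risk.** Let $U^*=\sum_{j\in R}\operatorname{artanh}u_j=U+O(s^{-1/2})$. We have shown that $V_M(X)/w-U^*\to0$ in probability, and this transfers to the true test law.

Since $\mathbb E[Y\mid X,Z]=\tanh U^*$, the rule $\operatorname{sign}U^*$ is optimal even among rules that observe $Z$. The excess risk of the forest over this rule is the expectation of $|\tanh U^*|$ on the event that they disagree. On that event, if $w>0$, then $|U^*|\le|V_M(X)/w-U^*|$. So the excess tends to zero. The Bayes risk lies between the two errors.

Given $(Z,Y)$, the variable $YU$ has mean $\theta(Z)^2$ and variance $\theta(Z)^2+O(1/s)$. Where $\theta(Z)\ge\delta$, the Berry–Esseen theorem gives conditional error $\Phi(-\theta(Z))+o(1)$. Where $\theta(Z)<\delta$, both this expression and the conditional error are $1/2+O(\delta)+o(1)$. Letting $\delta\to0$ gives the formula.

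Finally, if $a_j=0$, reversing $b_j$ only exchanges the two values of attribute $j$. This changes neither $L$ nor $L^*$. □

It remains to prove (5). We first show that a greedy round almost always contains a null candidate that looks useful by chance.

**Lemma 6.** *Let $\mathcal P$ be a set of at least $D/3$ null attributes with $1-a_i^2\ge\rho$, where $\rho>0$ is fixed. Consider a round $\ell\le K$ whose list includes at least $m-1$ uniformly drawn null attributes. Let $A$ be a null cell fixing at most $K$ attributes from earlier lists. Suppose that $A$ is determined by those lists, their training columns, the labels, $J$ and the test point. Except with negligible probability, if $N>k$, some free candidate $i\in\mathcal P$ has*

$$|W_i|\ge\tfrac12\sqrt{\rho N\log m}.$$

*Proof.* Earlier lists contain at most $Km=o(D)$ attributes. Except with probability $e^{-cm}$, at least $m/4$ candidates lie in $\mathcal P$ and in no earlier list.

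Condition on the lists, the hidden variables and everything that determines $A$. By Lemma 2 we may assume $|\bar Y|\le1/2$. The statistics $W_i$ of the new candidates are independent. Each is a sum of independent bounded terms, with variance $v\ge3\rho N/4$.

For such sums, Kolmogorov's lower exponential bound [Stout, 1974, Theorem 5.2.2] states that each tail beyond $t\sqrt v$ from the mean eventually has probability at least $e^{-t^2}$, provided $t\to\infty$ and $t^2/v\to0$. Take $t^2=\frac12\log m$ and use the tail pointing away from zero. Each new candidate succeeds with probability at least $m^{-1/2}$, so all fail with probability at most $e^{-\sqrt m/4}$. □

**Lemma 7.** *If $p\le1-\varepsilon$ and $p\log D\to\infty$, then (5) holds.*

*Proof.* Let $\mathbb P^j$ be the law under which $\ell$ is uniform on $\{1,\dots,K\}$ and the lists are conditioned on $F_{j,\ell}$. Then

$$G_j=\kappa K\,\mathbb E^j[\eta(A^*)\mid\mathcal N,\text{ block }j],\qquad\kappa K\asymp\pi.\tag{7}$$

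Let $A$ be the node of $X$ at the start of round $\ell$. It is the node at a uniformly chosen round of the *null tree*, whose lists are all conditioned to avoid $R$. Define

$$H=\{A\text{ is active and }n_SP(A)\ge s\log^6D\},\qquad w=\kappa K\,\mathbb P^j(H\mid\mathcal N).$$

Neither depends on $j$ or on any block. On $\mathcal E$, the event $H$ holds whenever $q^\ell\ge D^{-\varepsilon/2}$. Thus $w\ge\kappa K\big(c-\mathbb P(\mathcal E^c\mid\mathcal N)\big)$, which proves the first part of (5).

Let $\chi$ indicate that the path splits on $j$. We will show that, in $\mathbb P^j$-probability,

$$\sqrt s\,\big(\eta(A^*)-\chi u_j\big)\to0,\qquad\sqrt s\,(\chi-1_H)u_j\to0.\tag{8}$$

Both quantities are bounded, so they then tend to zero in mean square. Together with (7) and Jensen's inequality, this proves the second part of (5). We may ignore $\mathcal E^c$.

*The leaf value.* If $\chi=0$, then $\eta(A^*)=0$. If $\chi=1$, then $\eta(A^*)=\mathbb E_Q[u_j\mid A^*]$, which is the best constant approximation to $u_j$ on the leaf.

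Take $\hat Z$ from the first $K_0$ rounds, disregarding round $\ell$. Then $u_j(X_j,\hat Z)$ is also constant on such a leaf. The functions $\sqrt s\,u_j(v,\cdot)$ are uniformly bounded and Lipschitz. So the first quantity in (8) has mean square at most $C\delta^2+C_\delta e^{-c_\delta pK_0}$. Let $D\to\infty$ and then $\delta\to0$.

The same comparison applies to active nodes at round $\ell$, because $p\ell\to\infty$ in probability. On the event that $A$ is active, it gives

$$b_j(Z)-\mathbb E[b_j(Z)\mid A]=o_P(1),\qquad\operatorname{Var}(a_j(Z)\mid A)=o_P(1).\tag{9}$$

If $A$ is not active, then $\chi=1_H=0$. We prove the second limit in (8) for active nodes in three ranges.

*Large nodes: $n_SP(A)\ge s\log^6D$.* If $|\mathbb E[b_j(Z)\mid A]|\ge1/\log D$, then (4) gives $|W_j|\ge c\sqrt N\log^2D$. Every other free candidate has $|W_i|\le C\sqrt N\log D$. The denominators in (1) lie in $[q,1]$, so $\chi=1$. In the remaining case, (9) gives $\sqrt s\,|u_j|\le|b_j(Z)|/\tau=o_P(1)$.

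*Intermediate nodes: $s<n_SP(A)<s\log^6D$.* A path has $O(\log\log D)$ distinct nodes in this range. Its expected number of idle rounds is $o(1)$. This case therefore has probability $o(1)$.

*Small nodes: $n_SP(A)\le s$.* By Lemma 6 with $\rho=\tau$, it suffices to prove $W_j=o_P(\sqrt{N\log D})$, since then $\chi=0$ except with probability $o(1)$.

Given the labels and the hidden variables, column $j$ is independent of the null tree. Conditioning on $\mathcal N$ and $\Theta$, and using $N\le2s$, we obtain

$$W_j=\sum_{t\in J:\,X_t\in A}Y_t\big(a_j(Z_t)-\bar a_j\big)+O_P(\sqrt N).\tag{10}$$

Write the sum as $\xi(A)\sqrt{N\hat v}$, where $\hat v$ is the sample variance of $a_j(Z_t)$ in $A$, and set $\xi(A)=0$ if $\hat v=0$. By (9) and Lemma 2, $\hat v=o_P(1)$. It remains to show that $\xi(A)=O_P(\sqrt{\log D})$, even though $A$ was chosen using the labels.

Given $J$, the hidden variables and the null columns, the labels are independent uniform signs. For fixed disjoint null cells, the variables $\xi$ are then independent, with $\mathbb Ee^{\xi^2/4}\le\sqrt2$. There are at most $(4D)^r$ decision trees with $r$ leaves. By Markov's inequality and a union bound, with probability $1-O(D^{-2})$, every tree on null attributes with any number $r$ of leaves satisfies

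$$\sum_{\text{leaves }A'}\xi(A')^2\le12\,r\log D.\tag{11}$$

For $\zeta\in(0,1]$, prune the null tree at the first nodes of mass at most $\zeta$. Every leaf of the pruned tree has mass at least $q\zeta$, so $r\le1/(q\zeta)$. By (11), its leaves of mass at most $\zeta$ satisfy $\sum P(A')\xi(A')^2\le(12/q)\log D$.

By Lemma 1, every node of the null tree is such a leaf for one of the $O(K)$ values $\zeta=1,(1-q),(1-q)^2,\dots$. Hence the sum of $P(A')\xi(A')^2$ over all distinct nodes is at most $CK\log D$. Now $P=Q$ on null cells, $\ell$ is uniform, and idle rounds have probability $o(1)$. So for every fixed $y>0$,

$$\mathbb P^j\big(A\text{ is active},\ \xi(A)^2>y\log D\big)\le C/y+o(1).$$

This completes the proof. □

## 4 Discussion

We compare Theorem 1 with earlier work, one component of the forest at a time.

**Attribute selection.** In Biau *et al.* [2008], Denil *et al.* [2014] and Wang *et al.* [2016], randomization ensures that every attribute is eventually split. Here a path splits on only $O(\log D)$ attributes, and the coin serves to locate $Z$. Revealing a few random coordinates to remove dependence is known as pinning or correlation rounding [Montanari, 2008; Raghavendra and Tan, 2012], and Lemma 5 is an elementary form of that idea. The difficulty that interactions pose for greedy trees is studied by Tan *et al.* [2024]. Blum *et al.* [2023] use random splits to enlarge the class on which trees are consistent.

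**Aggregation.** Wang *et al.* [2016] deduce the consistency of the forest from that of its trees. This route is closed here. If $s/\log^2D\to\infty$, Lemma 1 gives $\eta(A^*)\to0$, so each tree has error tending to $1/2$. That many weak randomized trees can form a strong classifier goes back at least to Amit and Geman [1997]. Mei *et al.* [2024] show that forests can be consistent under weaker conditions than trees, for partitions that do not use the training data. Nakayama [2027] proves that forests of fixed size fail on dense weak signals when $n$ is fixed. Theorem 1 uses empirical Gini splits, allows strongly dependent attributes and reaches the Bayes risk.

**Data point partitioning.** Partitioning supplies the uncorrelated leaf errors in Lemma 3. The Fourier bound there is a nonadaptive relative of the revealment method [Schramm and Steif, 2010]. Random effects like those in case (b) are common in high-dimensional classification [Dobriban and Wager, 2018].

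**Limits.** The results are asymptotic. They assume binary attributes, equal class probabilities and a hidden variable independent of the class. We do not prove them for votes of leaf majorities or for bootstrap trees, and we do not prove case (b) with $n_S=n/2$.

## 5 Comparisons of Different Random Forests

At $p=0$ the forest selects splits by Breiman's rule. At $p=1$ it selects attributes purely at random. We compare both with BRF on one model.

### 5.1 The model

Let $Z$ be a uniform sign and fix $\beta\in(0,1)$. Up to rounding, half of the null attributes are *markers*, with $a_i(z)=0.999z$. The rest are *plain*, with $a_i=0$.

Let $s$ be even and divide $R$ into equal parts $R_1,R_2$. Put $a_j=0$ on $R$, and

$$b_j(z)=\beta\quad(j\in R_1),\qquad b_j(z)=z/\beta\quad(j\in R_2).$$

After scaling the metric, this is a latent model with $\theta^2=(\beta^2+\beta^{-2})/2$. Most of the evidence lies in $R_2$, and its sign depends on $Z$.

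### 5.2 Failure of the two pure strategies

**Theorem 2.** *Consider this model in the polynomial regime.*

**(a)** *If $p\log D\to0$, and in particular if $p=0$, then $\liminf L\ge\Phi(-\beta/\sqrt2)$.*

**(b)** *If $p=1$ and $n\le(D/s)^2D^{-\varepsilon}$, then $L\to1/2$.*

The reason for (a) is that the markers are near copies of one another. Although they fill half of each list, they behave almost like a single candidate and lose to the best plain attribute.

*Proof of (a).* Lemmas 1–4 and 6 and identity (7) still apply.

Fix $j\in R_2$. With $\mathbb P^j$-probability $1-o(1)$, all rounds are greedy. Follow the auxiliary path that uses only the plain candidates. By Lemma 6 with $\rho=1$, except with negligible probability, each of its active nodes has a plain candidate with $|W_i|\ge\frac12\sqrt{N\log m}$.

Condition on the labels, the plain columns, $\Theta$ and the test point. These determine the auxiliary path, and the $Z_t$ remain independent uniform signs. For a marker $i$,

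$$W_i=0.999\sum_t(Y_t-\bar Y)Z_t+\sum_t(Y_t-\bar Y)(X_{ti}-0.999Z_t).$$

The first sum is common to all markers. By Hoeffding's inequality, its absolute value exceeds $\frac18\sqrt{N\log m}$ with probability at most $2m^{-1/128}$. The same bound holds for $W_j$, since column $j$ also consists of independent uniform signs under this conditioning.

The second sum has bounded terms and variance at most $N/500$. By Bernstein's inequality, its absolute value exceeds that level with probability at most $2m^{-2}$.

Take a union bound over the $K$ rounds and the markers in each list. With probability $1-o(1)$, all candidates other than the plain ones have $|W_i|\le\frac14\sqrt{N\log m}$. On $\mathcal E$, the denominators in (1) of all free candidates along this path are $1-o(1)$. The actual path then equals the auxiliary one and never splits on $j$. By (7), $\mathbb EG_j^2=o(\pi^2/s)$.

For $j\in R_1$, Lemma 1 and (7) give $G_j=w_j\beta X_j/\sqrt s$. Here $w_j/(\kappa K)$ is the conditional probability of splitting on $j$, which does not depend on the relevant test attributes. By (4), on $\mathcal E$ the path splits on $j$ whenever $q^\ell\ge D^{-\varepsilon/2}$. So, with probability tending to one, $c\pi\le w_j\le\pi$ for all $j\in R_1$.

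Lemmas 3 and 4 now yield

$$V_M(X)=I'+\frac\beta{\sqrt s}\sum_{j\in R_1}w_jX_j+o_P(\pi),$$

with $I'$ measurable with respect to $\mathcal N$. Condition on the data and $\mathcal N$. By Berry–Esseen, the sum of the first two terms lies in $[-\delta\pi,\delta\pi]$ with probability at most $C\delta+o(1)$.

Thus, with probability tending to one under $Q$, and hence under the true law, the forest agrees with a rule that ignores the test attributes in $R_2$. By the calculation in Step 4, the best such rule has error $\Phi(-\beta/\sqrt2)+o(1)$, even if it observes $Z$. □

*Proof of (b).* Let $V^0$ be the contribution to $V_M(X)$ of the trees whose lists avoid $R$. Then $V_M(X)-V^0=O_P(Ks/D)$.

When $p=1$, the splits of these trees use neither labels nor relevant attributes. So $V^0=\sum_t\omega_tY_t$, with nonnegative weights independent of the labels. By the leaf bounds following Lemma 2, $\sum_t\omega_t\to1$ and $\max_t\omega_t\to0$ in probability.

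Put $\delta=sD^{\varepsilon/4-1}$ and fix an integer $r$. If at least $r$ weights exceed $\delta$, the Littlewood–Offord inequality [Erdős, 1945] bounds the conditional probability of $|V^0|\le\delta$ by $C/\sqrt r$.

Otherwise, outside an event of probability $o(1)$, the weights not exceeding $\delta$ sum to at least $1/2$. Their Euclidean norm is then at least $1/(2\sqrt n)$, and Berry–Esseen gives the bound $C\delta\sqrt n\to0$.

Since $r$ is arbitrary and $Ks/D=o(\delta)$, the forest predicts $\operatorname{sign}V^0$ with probability tending to one. This sign is independent of the test label. □

### 5.3 Parameter settings

Take $m=\lfloor\sqrt D\rfloor$, $n=\lceil D^{3/2}\rceil$, $n_S=\lfloor n/2\rfloor$, $s=k=2\lceil\log^3D\rceil$ and $M=2D$. Theorems 1(a) and 2 give the limits in Table 1.

*Table 1: Limiting errors as $D\to\infty$ for the model of Section 5.1.*

| Splitting | Limiting error | At $\beta=0.1$ |
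|---|---|---|
| Greedy, $p=0$ | at least $\Phi(-\beta/\sqrt2)$ | above $0.47$ |
| Bernoulli, any fixed $p\in(0,1)$ | Bayes risk $\Phi(-\theta)$ | below $10^{-11}$ |
| Random, $p=1$ | $1/2$ | $0.5$ |

The first row persists at every larger polynomial sample size.

With $n_S=\lfloor\sqrt n\rfloor$ instead, Theorem 1(b) gives consistency whenever $p\log D\to\infty$ and $p$ stays away from one. Theorem 2(a) gives failure whenever $p\log D\to0$. In this model, therefore, the critical order of $p$ is $1/\log D$.

## 6 Conclusion

The Bernoulli coin was introduced to make a consistency proof possible. We have shown that it can also determine whether a forest learns at polynomial sample sizes. For weak binary attributes with latent dependence, under the conditions of Theorem 1, random splits locate the hidden variable and greedy splits collect the evidence. Their mixture attains the Bayes risk, including on problems where either kind of split alone stays close to chance.

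## References

[Amit and Geman, 1997] Y. Amit and D. Geman. Shape quantization and recognition with randomized trees. *Neural Computation*, 9, 1997.

[Biau *et al.*, 2008] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2008.

[Biau, 2012] G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13, 2012.

[Blum *et al.*, 2023] R. Blum, M. Hiabu, E. Mammen, and J. T. Meyer. Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

[Breiman, 2001] L. Breiman. Random forests. *Machine Learning*, 45, 2001.

[Chi *et al.*, 2022] C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50, 2022.

[Denil *et al.*, 2014] M. Denil, D. Matheson, and N. de Freitas. Narrowing the gap: Random forests in theory and in practice. In *ICML*, 2014.

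[Dobriban and Wager, 2018] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46, 2018.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

[Klusowski and Tian, 2024] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 2024.

[Mei *et al.*, 2024] T. Mei, Y. Fan, and J. Lv. Exogenous randomness empowering random forests. arXiv:2411.07554.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[Nakayama, 2027] Y. Nakayama. Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings. arXiv:2612.41815.

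[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[Schramm and Steif, 2010] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171, 2010.

[Stout, 1974] W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[Syrgkanis and Zampetakis, 2020] V. Syrgkanis and M. Zampetakis. Estimation and inference with trees and forests in high dimensions. In *COLT*, 2020.

[Tan *et al.*, 2024] Y. S. Tan, J. M. Klusowski, and K. Balasubramanian. Statistical-computational trade-offs for greedy recursive partitioning estimators. arXiv preprint, 2024.

[Wang *et al.*, 2016] Y. Wang, Q. Tang, S.-T. Xia, J. Wu, and X. Zhu. Bernoulli random forests: Closing the gap between theoretical consistency and empirical soundness. In *IJCAI*, 2016.
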